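# The Exact Price of Few-Shot Resampling in Significant Pattern Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reporting the patterns associated with a target, with family-wise error rate (FWER) at most $\delta$, requires a threshold on their quality. The smallest fixed threshold that works is that of Westfall and Young, and the usual way to estimate it is to mine at least about $1/\delta$ permuted datasets. The FSR algorithm of Pellegrina and Vandin mines only a few resampled datasets, but returns a larger threshold.

We determine how much of this loss is unavoidable as $\delta\to0$. With $\delta^{-o(1)}$ calls to a pattern miner, the best worst-case ratio to the Westfall–Young threshold is exactly $\sqrt2$, and a constant number of resamples attains it to any fixed accuracy. With $\delta^{-\alpha}$ calls, $0<\alpha<1$, the best ratio is $\sqrt{2/(1+\sqrt\alpha)}$ if the labels are permuted or resampled, and $\sqrt{1+(1-\sqrt\alpha)^2}$ if they may be chosen adaptively. The matching algorithms control the FWER in finite samples, for every pattern language.

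## 1 Introduction

*Significant pattern mining* looks for the itemsets, subgroups, or other patterns whose presence in a transaction is associated with a binary label. There are many candidates and they overlap, so the right significance threshold depends on the whole language of patterns. The Westfall–Young (WY) procedure [3] permutes the labels and takes the upper $\delta$-quantile of the largest quality. Each permutation requires mining the data again.

Pellegrina and Vandin [1] proposed *few-shot resampling*. Their algorithm FSR estimates the mean of the largest quality from a few datasets with i.i.d. labels, and adds a margin given by a concentration inequality. In their experiments its conditional version, FSR-C, is about a hundred times faster than WY, and its threshold is larger.

One may hope to close this gap with sharper inequalities, by inspecting the mined patterns, or by choosing the labels more cleverly. We show exactly how far all such improvements can go.

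### 1.1 Contributions

For $\alpha\in[0,1)$ let

$$\rho_{\rm ad}(\alpha)=\sqrt{1+(1-\sqrt\alpha)^2},\qquad \rho_{\rm rs}(\alpha)=\sqrt{\frac{2}{1+\sqrt\alpha}}.$$

First, we construct a language on which every algorithm that controls the FWER with $\delta^{-\alpha}$ calls to a miner exceeds the WY threshold by the factor $\rho_{\rm ad}(\alpha)-o(1)$. For algorithms that mine permuted or resampled labels, the worst-case factor rises to $\rho_{\rm rs}(\alpha)-o(1)$ (Theorem 1). Matching WY therefore takes $\delta^{-1+o(1)}$ calls.

Second, we give an algorithm, Strata, that attains both bounds on every language, up to a second-order term (Theorem 2). Hence adaptivity gives nothing in the few-shot regime, and strictly helps for every $0<\alpha<1$.

| Calls | $\delta^{-o(1)}$ | $\delta^{-1/16}$ | $\delta^{-1/4}$ | $\delta^{-9/16}$ |
|---|---|---|---|---|
| Best ratio, resampling | 1.414 | 1.265 | 1.155 | 1.069 |
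| Best ratio, adaptive | 1.414 | 1.250 | 1.118 | 1.031 |

On the hard languages, the threshold on the quality scales as $m^{-1/2}$ with the number $m$ of transactions. The ratio $\sqrt2$ thus means that the best few-shot method needs twice the data to reach the threshold of WY.

Some proofs are given in the Appendix.

## 2 Related Works

Thresholds obtained from a resampled mean and a concentration margin appear in [5, 6] and in FSR [1]. FewRS [2] carries the few-shot approach to other data mining tasks. WY has been adapted to pattern mining [4], and is asymptotically optimal under sparsity and block dependence [7]. The works [8, 9] make permutation tests cheaper or more powerful by restricting the permutations. To our knowledge, none of these bounds the threshold of all algorithms with a given mining budget from below, or gives the optimal ratio to WY.

The closest result on query complexity is due to Vence-Nogueira [10]. It shows that sampling a Gaussian measure tilted by an $L$-Lipschitz function takes $\Theta(Le^{L^2/8})$ adaptive evaluations. Like ours, its lower bound hides a random direction, and its algorithm moves along a chain of correlated points. Our problem concerns relative error for a quantile, with binary labels, and the queried function must be a maximum over sets. Meka [11] bounds the size of deterministic oblivious estimators of the mean of a Gaussian supremum.

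Our adaptive procedure is a form of multilevel splitting [12, 13], which has been used for permutation $p$-values [14]. The monotonicity argument in Lemma 4 is a discrete analogue of one for Gaussian maxima [15]. Lemma 5 combines Gross's proof of hypercontractivity [16] with Davies's exponential weights [17] and an entropy inequality of Bobkov–Ledoux type [18]. It was suggested by the transport estimate of Otto and Villani [19].

## 3 Preliminaries

A dataset has $m$ transactions, of which $k=\mu m$ have label 1, with $0<k<m$. We identify a pattern with the set $P\subseteq[m]$ of transactions that support it, and write $f_P=|P|/m$. A *language* $\mathcal L$ is a nonempty ordered list of at most $N$ such sets. For a labeling $v\in\{0,1\}^m$ define

$$e_P(i)=\mathbf 1[i\in P]-f_P,\qquad X_P(v)=\sum_i e_P(i)v_i,\qquad Z_{\mathcal L}(v)=\max_{P\in\mathcal L}X_P(v).$$

Thus $X_P(v)/m$ is the empirical quality used in [1].

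Let $U$ be the uniform law on labelings with $k$ ones, and $I$ the law of i.i.d. Bernoulli$(\mu)$ labels. Under $I$, the variance of $X_P$ is $\sigma_P^2=m\mu(1-\mu)f_P(1-f_P)$. Under $U$ it is $\sigma_P^2\,m/(m-1)$. Throughout,

$$z=\sqrt{2\ln(1/\delta)},\qquad D=\ln(N/\delta),\qquad a=\sqrt\alpha .$$

The *WY threshold* is $\theta^*=\min\{t\ge0:\Pr_U(Z_{\mathcal L}>t)\le\delta\}$.

### 3.1 Adaptive and Resampling Algorithms

An algorithm receives $m,k,N,\delta$ and $\hat\sigma=\max_P\sigma_P$, and accesses $\mathcal L$ through a miner. A *call* specifies any labeling $v$ and a set of allowed sizes $|P|$. The miner returns the first allowed set $P\in\mathcal L$ that maximizes $X_P(v)$, or reports that there is none.

In general, calls may depend on earlier answers. A *resampling algorithm* draws all its labelings in advance, each with marginal law $U$ or $I$.

*Task Definition.* The algorithm outputs a threshold $\theta$, and the patterns with $X_P>\theta$ on the observed labels are reported. It is *valid* if, for every language, $\Pr(Z_{\mathcal L}(v)>\theta)\le\delta$, where $v\sim U$ is independent of the algorithm's coins. This is FWER control under the conditional null distribution used for FSR-C. We seek a valid algorithm with $\theta/\theta^*$ as small as possible.

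### 3.2 Technical Tools

Besides Hoeffding's inequality, we use the following results.

* **(T1) Bernstein [20, 21].** A sum of independent centered variables bounded by 1, with variance $V$, exceeds $\sqrt{2Vt}+t$ in absolute value with probability at most $2e^{-t}$. The same holds for sampling without replacement, with $V$ the variance with replacement.
* **(T2) Kolmogorov [22, Theorem 5.2.2].** For each $\xi>0$ there are $x_0,c_0>0$ with the following property. If $S$ is a sum of independent centered variables bounded by $c$, $\operatorname{Var}S=1$, and $x_0\le x\le c_0/c$, then $e^{-(1+\xi)x^2/2}\le\Pr(S>x)\le e^{-(1-\xi)x^2/2}$. This covers hypergeometric variables, which are distributed as sums of independent Bernoulli variables [23].
* **(T3) Talagrand [24].** Under a product measure on $[0,1]^n$, a convex $L$-Lipschitz function is farther than $t$ from its median with probability at most $4e^{-t^2/(4L^2)}$.
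* **(T4) Haussler–Welzl [25].** For $p<1/2$, some set of $O((n/p)\ln(n/p))$ points of $\{\pm1\}^n$ meets every halfspace of uniform measure at least $p$.

## 4 Lower Bounds

**Theorem 1.** *Fix $\alpha\in[0,1)$, $\eta>0$ and a rational $\mu\in(0,1)$. For every small enough $\delta$ there is $N$ such that the following holds for infinitely many $m$.*

*(a) There is a language on which every valid algorithm making at most $\delta^{-\alpha}$ calls returns $\theta\ge(\rho_{\rm ad}(\alpha)-\eta)\theta^*$ with probability at least $1-\eta$.*

*(b) For every valid resampling algorithm making at most $\delta^{-\alpha}$ calls, there is a language on which it returns $\theta\ge(\rho_{\rm rs}(\alpha)-\eta)\theta^*$ with probability at least $1-\eta$.*

*In both cases $\theta^*\ge z\sqrt{m\mu(1-\mu)}/4$.*

The proof uses only languages in which all patterns have frequency $1/2$. On these, all quality measures that increase with the number of covered ones have the same maximizer. The theorem therefore applies to FSR-C, although it centers its resamples differently.

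The idea is to hide a tight cluster of patterns behind a family of decoys. The cluster almost never wins a call. However, its members fluctuate together, so its upper quantile is much larger than that of the decoys.

*Construction.* Let $n=\lceil z^8\rceil$, and split $[m]$ into $2n$ equal blocks $A_i^{+},A_i^{-}$. A vector $s\in\{\pm1\}^n$ stands for the pattern $\bigcup_iA_i^{s_i}$. This pattern has variance $\sigma^2=m\mu(1-\mu)/4$, and

$$X_s(v)=\langle s,d(v)\rangle,\qquad d_i(v)=\frac12\Big(\sum_{j\in A_i^+}v_j-\sum_{j\in A_i^-}v_j\Big).$$

Draw $u\in\{\pm1\}^n$ uniformly. We define two random families, with constant parameters $r,w,\varepsilon>0$ and $\beta\in[0,1)$.

* The *cluster* $\mathcal C$. Put each $i\in[n]$ in a set $T$ independently with probability $\varepsilon$. Take $M=\lceil\delta^{-r^2/\varepsilon}\rceil$ vectors that equal $u$ outside $T$ and have independent uniform signs on $T$.
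* The *correlated decoys* $\mathcal E$. Take $\lceil\delta^{-w^2}\rceil$ vectors whose coordinates are, given $u$, independent with means $\beta u_i$.

Call a unit vector $d$ *flat* if $\max_i|d_i|\le z^{-2}$. Theorem 1 rests on two lemmas. The first describes these families in flat directions.

**Lemma 1.** *Fix $r,w,\beta$ and a small $\xi>0$. Let $\varepsilon$, and then $\delta$, be small enough. For every flat $d$, with probability at least $1-\delta^2$,*

$$\Big|\max_{s\in\mathcal C}\langle s,d\rangle-\langle u,d\rangle-rz\Big|\le\xi z, \tag{1}$$

$$\max_{s\in\mathcal E}\langle s,d\rangle\ge\beta\langle u,d\rangle+\big(w\sqrt{1-\beta^2}-\xi\big)z. \tag{2}$$

*Moreover, $\Pr(\langle u,d\rangle>(1-\xi)z)\ge\delta^{1-\xi}$.*

An adaptive algorithm can also use sparse or uneven directions, where Gaussian estimates fail. The second lemma covers every direction.

**Lemma 2.** *Fix $0<r<w$ and $\xi>0$. Let $\varepsilon$, and then $\delta$, be small enough. Every halfspace $\mathcal H=\{s:\langle s,d\rangle>t\}$ of uniform measure less than $\delta^{w^2+\xi}$ meets $\mathcal C$ with probability at most $\delta^{(w-r)^2-\xi}$.*

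*Proof.* Assume that $\mathcal H$ is nonempty and, by symmetry, that all $d_i\ge0$. Let $\kappa=w^2z^2/2$, $\Lambda(x)=\ln\cosh x$, and

$$\Upsilon(x)=x\Lambda'(x)-\Lambda(x)=\int_0^x\frac{y\,dy}{\cosh^2y}.$$

The function $\Upsilon$ increases from $0$ to $\ln2$. Since $\mathcal H$ contains every $s$ equal to $+1$ on the support of $d$, this support has more than $\kappa/\ln2$ elements. We can therefore rescale $(d,t)$ so that $\sum_i\Upsilon(d_i)=\kappa$.

Put $p_i=\tanh d_i$ and

$$\ell(s)=\sum_i\ln(1+p_is_i)=\langle s,d\rangle-\sum_i\Lambda(d_i).$$

Under the product measure with density $e^\ell$, the variable $\ell$ has mean $\kappa$ and variance $\sum_id_i^2/\cosh^2d_i\le2\kappa$. By Chebyshev's inequality, the set $\{|\ell-\kappa|\le2wz\}$ has uniform measure at least $\frac34e^{-\kappa-2wz}>\delta^{w^2+\xi}$, so it is not contained in $\mathcal H$. As $\mathcal H$ is an upper level set of $\ell$,

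$$\mathcal H\subseteq\{\ell>\kappa-2wz\}. \tag{3}$$

We next bound an exponential moment of $\max_{\mathcal C}\ell$. Let $\gamma=1-r/w$ and $\gamma'=r/(\varepsilon w)\ge1$. The function $\Lambda(x)/x=\int_0^1\tanh(xy)\,dy$ is concave for $x>0$. Its tangent line at $d_i$ gives

$$\mathbb E(1+p_iu_i)^\gamma=e^{\Lambda(\gamma d_i)-\gamma\Lambda(d_i)}\le e^{-x_i},\qquad x_i=\gamma(1-\gamma)\Upsilon(d_i).$$

On $T$ we use $\ln(1+p_is_i)\le p_is_i$. Given $T$, Jensen's inequality yields

$$\mathbb E\exp\Big(\gamma\max_{s\in\mathcal C}\sum_{i\in T}p_is_i\Big)\le\Big(M\prod_{i\in T}\cosh(\gamma'p_i)\Big)^{\gamma/\gamma'}\le M^{\gamma/\gamma'}\prod_{i\in T}e^{y_i},$$

where $y_i=\min\{\gamma\gamma'p_i^2/2,\ \gamma p_i\}$. Averaging over $T$, coordinate $i$ contributes a factor at most $(1-\varepsilon)e^{-x_i}+\varepsilon e^{y_i}$. Hence

$$\ln\mathbb E\,e^{\gamma\max_{\mathcal C}\ell}\le\frac{\gamma}{\gamma'}\ln M-\gamma(1-\gamma)\kappa+\varepsilon\sum_i(e^{x_i+y_i}-1).$$

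The number $\Upsilon(d_i)$ is the relative entropy of a sign of mean $p_i$ with respect to a uniform sign, so $p_i^2/2\le\Upsilon(d_i)\le p_i^2$. We claim that

$$e^{x_i+y_i}-1\le(1+O(\sqrt\varepsilon))\,\gamma\gamma'p_i^2/2 .$$

If $p_i\le\sqrt\varepsilon$, this holds because $x_i+y_i\le2\sqrt\varepsilon$ and $x_i\le p_i^2$. Otherwise the left side is at most $e^{2p_i}-1\le7p_i^2/\sqrt\varepsilon$, while $\gamma'$ has order $1/\varepsilon$.

Since $\sum_ip_i^2\le w^2z^2$, we obtain

$$\ln\mathbb E\,e^{\gamma\max_{\mathcal C}\ell}\le\big(2\gamma rw-\gamma(1-\gamma)w^2+O(\sqrt\varepsilon)\big)z^2/2+1 .$$

Markov's inequality and (3) finish the proof, because $2\gamma rw-\gamma(1-\gamma)w^2-\gamma w^2=-(w-r)^2$. ∎

*Proof of Theorem 1.* Take $\xi$ small, then $\varepsilon$ and $\delta$ as in the lemmas, and finally $m$ large, with $2n\mid m$ and $\mu m$ an integer. Terms $o(1)$ refer to $\delta\to0$.

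As $m\to\infty$, the vector $d(v)/\sigma$ converges in law, under both $U$ and $I$, to a centered Gaussian vector with independent coordinates of variance $1/n$. So with probability at least $1-\delta^2$ the labeling is *typical*, meaning that $\|d\|\ge(1-\xi)\sigma$ and $d/\|d\|$ is flat. By the same limit and a union bound, every language $\mathcal L_0$ of at most $\delta^{-w^2-2\xi}$ sign vectors has

$$\sigma z/2\le\theta^*\le\sigma z\sqrt{w^2+1+2\xi}. \tag{4}$$

*The cluster forces a high threshold.* Let $t=(1-\xi)(r+1-2\xi)\sigma z$. Under $U$, the law of $d$ is invariant under changes of sign. By Lemma 1, for every fixed $u$, the labeling is typical and satisfies $\langle u,d\rangle>(1-\xi)z\|d\|$ with probability at least $(1-\delta^2)\delta^{1-\xi}$.

By Markov's inequality, for all but a fraction $\delta$ of the pairs $(u,\mathcal C)$, the labeling is typical and violates (1) with probability at most $\delta$. So with probability at least $1-\delta$ the cluster satisfies

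$$\Pr\nolimits_U(Z_{\mathcal C}>t)\ge\delta^{1-\xi}/2. \tag{5}$$

Let $\mathcal L_1$ be $\mathcal L_0$ followed by $\mathcal C$, and let $N$ bound its size. By validity, when (5) holds the output on $\mathcal L_1$ is at most $t$ with probability at most $2\delta^\xi$.

Now run the algorithm on $\mathcal L_0$ with the same coins. The two runs agree unless some call of the run on $\mathcal L_0$ *exposes* the cluster, that is, has $Z_{\mathcal C}>Z_{\mathcal L_0}$. If exposure has probability $o(1)$, then by (4) the output on $\mathcal L_0$ satisfies, with probability $1-o(1)$,

$$\frac{\theta}{\theta^*}\ge\frac{r+1}{\sqrt{w^2+1}}-O(\xi). \tag{6}$$

*Part (a).* Take $w=1/(1-a)$ and $r=w-a-2\sqrt\xi$. Let $\mathcal L_0$ be the set given by (T4) for $p=\delta^{w^2+\xi}$. For any call $v$, the halfspace $\{s:X_s(v)>Z_{\mathcal L_0}(v)\}$ misses $\mathcal L_0$, so its measure is less than $p$. The calls made on $\mathcal L_0$ are independent of $\mathcal C$. By Lemma 2, exposure has probability at most $\delta^{-\alpha}\delta^{\alpha+3\xi}=o(1)$. As $\xi\to0$, the bound (6) tends to $\sqrt{1+(1-a)^2}$.

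*Part (b).* Take $\mathcal L_0=\mathcal E$, with $\beta=a/(1+a)$, $w=\sqrt{1+2a}$ and $r=1-3\xi$. Then $w\sqrt{1-\beta^2}=1+(1-\beta)a$. By (1) and (2), a typical call for which both hold does not expose the cluster unless $\langle u,d\rangle>(a+\xi)z\|d\|$.

The labelings are independent of $(u,\mathcal C,\mathcal E)$. By Hoeffding's inequality, exposure has probability at most $\delta^{-\alpha}(2\delta^2+\delta^{(a+\xi)^2})=o(1)$. As $\xi\to0$, the bound (6) tends to $2/\sqrt{2+2a}$. It holds with probability $1-o(1)$ on average over $\mathcal E$, and hence for some fixed $\mathcal E$. ∎

## 5 Strata Algorithm

We now show that Theorem 1 is tight. Strata has three versions, A (average), M (maximum) and B (branching). The first two are resampling algorithms.

**Theorem 2.** *For all $\alpha\in[0,1)$ and $\eta\in(0,1)$ there are $K$ and $\delta_0$ such that the following holds for $\delta\le\delta_0$ and all $m,k,N$. Each version of Strata is valid. On every language, with probability at least $1-\eta$, it returns*

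$$\theta\le(\rho+\eta)\,\theta^*+K\ln(N/\delta),$$

*where $\rho$ and the number of calls are as follows.*

| Version | Calls, at most | $\rho$ |
|---|---|---|
| A | $K$ | $\sqrt2$ |
| M | $\delta^{-\alpha-\eta}$ | $\rho_{\rm rs}(\alpha)$ |
| B | $\delta^{-\alpha-\eta}$ | $\rho_{\rm ad}(\alpha)$ |

In Theorem 1, $N$ does not depend on $m$ and $\theta^*$ grows as $\sqrt m$. The additive term is thus negligible there, and the two theorems match. By comparison, the ratio of FSR-C is unbounded: for a single pattern of frequency at most $\mu$, its margin is at least $\sigma_Pz/\sqrt\mu$.

Put $R=2/\eta$. From now on, the constants in $O(\cdot)$ depend only on $\alpha$ and $\eta$. We take $\xi$ small, then $K_1$ large, and then $\delta_0$ small.

> **Algorithm 1: Strata**
> 1. $\sigma_0\gets\max\{\xi\hat\sigma,\ K_1D/z\}$, and $\sigma_l\gets e^{l\xi}\sigma_0$ for $l\ge1$.
> 2. $\mathcal S_0\gets\{P:\sigma_P\le e^{-\xi}\sigma_0\}$, and $\mathcal S_l\gets\{P:e^{-2\xi}\sigma_l<\sigma_P\le e^{-\xi}\sigma_l\}$ for $l\ge1$.
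> 3. For each nonempty stratum $\mathcal S_l$:
>    * $t_l\gets$ `average`;
>    * in version M, if $l\ge1$, $t_l\gets\min\{t_l,$ `maximum`$\}$;
>    * in version B, if $l\ge1$, $t_l\gets\min\{t_l,$ `branch`$\}$.
> 4. Return $\theta=\max_l\sigma_l(t_l+\xi z)$.

There are $O(\xi^{-1}\ln(1/\xi))$ strata, each defined by a set of sizes $|P|$. Fix a nonempty one, and write $\sigma=\sigma_l$ and $F=Z_{\mathcal S_l}/\sigma$. One call evaluates $F$. The choice of $\sigma_0$ gives

$$D\le\sigma z/K_1,\qquad z\le2\sigma/K_1. \tag{7}$$

The three procedures, defined below, compute upper bounds on

$$Q=\min\{t:\Pr\nolimits_I(F>t)\le\delta^{1+\xi}\}.$$

For a function $f$ of the labels, let $\Delta_if$ be its value with $v_i=1$ minus its value with $v_i=0$. Put $\Gamma(f,f')=\mu(1-\mu)\sum_i\Delta_if\,\Delta_if'$.

A *noise step* keeps each label independently with probability $e^{-\tau}$, where $\tau=\xi^3$, and otherwise redraws it from Bernoulli$(\mu)$. It preserves $I$.

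**Lemma 3.**

*(a) There is a function $G$ with $F\le G\le F+\xi z$, $|\Delta_iG|\le1/\sigma$ and $\Gamma(G,G)\le1$. For $|\lambda|\le z$ it satisfies $\ln\mathbb E_Ie^{\lambda(G-\mathbb E_IG)}\le(1+\xi)\lambda^2/2$.*

*(b) There is a coupling of $v\sim U$ and $v'\sim I$ with $\Pr(|F(v)-F(v')|>\xi z)\le\delta^4$.*

*(c) The same bound holds if $v\sim I$ and $v'$ is obtained from $v$ by a noise step.*

To compare a threshold with $\theta^*$, we also need to know that the tail of $F$ cannot fall too quickly. This is why the patterns are grouped by variance. Put $q_0=\max\{z,\ \theta^*/\sigma+\xi z\}$.

**Lemma 4.** *Let $l\ge1$. Then $\sigma q_0\le(1+O(\xi))\theta^*$. Moreover, there is $C_1=O(1)$ such that, if $q_0\le q\le2Rz$ and $w=\sqrt{q^2-z^2}$, then*

$$\Pr\nolimits_I(F>x)\le\delta^{-C_1\xi}\,e^{(w^2-x^2)/2}\qquad\text{for }0\le x\le q. \tag{8}$$

*Proof.* By (T2) and (7), every $P\in\mathcal S_l$ satisfies

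$$\ln\Pr\nolimits_U(X_P>\sigma x)=-x^2/2\pm O(\xi)z^2\qquad\text{for }0\le x\le2Rz. \tag{9}$$

This gives $\theta^*\ge(1-O(\xi))\sigma z$, and hence the first claim.

Let $A_P$ be the event that $P$ is the first maximizer in $\mathcal S_l$. Condition $U$ on $P$ containing $j$ ones, and move a random one from outside $P$ to a random zero inside $P$. The result has law $U$ conditioned on $P$ containing $j+1$ ones. The move raises $X_P$ by 1 and every other statistic by at most 1, so it preserves $A_P$. Thus $\Pr_U(A_P\mid X_P)$ is nondecreasing in $X_P$. For $0\le x\le y\le 2Rz$ it follows that

$$\Pr\nolimits_U(A_P,\,X_P>\sigma x)\le\Pr\nolimits_U(A_P,\,X_P>\sigma y)\,\frac{\Pr_U(X_P>\sigma x)}{\Pr_U(X_P>\sigma y)}.$$

Sum over $P$, take $y=q-\xi z\ge\theta^*/\sigma$, and use (9). This gives

$$\Pr\nolimits_U(F>x)\le\delta^{1-O(\xi)}e^{(q^2-x^2)/2}=\delta^{-O(\xi)}e^{(w^2-x^2)/2}.$$

For $x\ge\xi z$, apply this at $x-\xi z$ and use Lemma 3(b) to get (8). For $x<\xi z$, the right side of (8) is at least 1. ∎

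Call the stratum *critical* if $l\ge1$ and $\theta^*\le R\sigma z$. In a critical stratum $q_0+\xi z\le2Rz$.

### 5.1 Strata with a Constant Number of Resamples

The procedure `average` follows the design of FSR. It returns the mean of $F$ over $\lceil\xi^{-2}\rceil$ independent draws from $I$, plus $(1+4\xi)z$.

**Proposition 1.** *With probability at least $1-\delta^2$, the output $t$ satisfies $Q\le t\le\theta^*/\sigma+(1+9\xi)z$ and, in a critical stratum, $t\le(\sqrt2+O(\sqrt\xi))q_0$.*

*Proof.* By Lemma 3(a) and the Chernoff bound, $Q\le\mathbb E_IG+(1+\xi)z$. Likewise, with probability at least $1-\delta^2$, the sample mean of $G$ is within $2\xi z$ of $\mathbb E_IG$. In that case $Q\le t\le\mathbb E_IG+(1+6\xi)z$.

Let $x=\mathbb E_IG-2\xi z$. Lemma 3(a) gives $\Pr_I(F>x)\ge1/2$, so $x\le\theta^*/\sigma+\xi z$ by Lemma 3(b). This proves the first upper bound. In a critical stratum, (8) with $q=q_0$ gives $x\le w+O(\sqrt\xi)z$. The second bound follows from $w+z\le\sqrt2\,q_0$. ∎

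### 5.2 Strata with Many Resamples

Let $c=\lceil\delta^{-\alpha-10\xi}\rceil$. The procedure `maximum` returns the largest value of $F$ over $c$ independent draws from $I$, plus $(1-a)z$.

**Proposition 2.** *The output satisfies $t\ge Q$ with probability at least $1-\delta^2$. In a critical stratum, $t\le(\rho_{\rm rs}(\alpha)+O(\sqrt\xi))q_0$ with probability $1-o(1)$.*

The proof uses the following lemma, which is also the main tool for the adaptive version. Let $J=\lceil\tau^{-1}\ln(1/\xi)\rceil$. Let $\mathbb P$ be the law of the chain $v_0,\dots,v_J$ that starts from $I$ and moves by noise steps.

For a probability density $h$ with respect to $I$, let $\tilde{\mathbb P}$ have density $h(v_J)$ with respect to $\mathbb P$. The prefix $v_0,\dots,v_j$ then has density $h_j(v_j)=\mathbb E[h(v_J)\mid v_j]$. Put

$$\Psi(x)=\tfrac12(x-Q+z)_+^2,\qquad F(v_{-1})=-\infty .$$

**Lemma 5.** *There is a positive density $h$ such that, with $\tilde{\mathbb P}$-probability at least $1/2$, we have $F(v_J)\ge Q-2\xi z$ and*

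$$\ln h_j(v_j)\le\Psi(F(v_{j-1}))+4\xi z^2\qquad\text{for }0\le j\le J. \tag{10}$$

In words, the chain has a route to $Q$ on which it is never much less likely, at height $x$, than a standard Gaussian is to exceed $x-Q+z$.

*Proof of Proposition 2.* Let $x=Q-(1-a)z$. On the event of Lemma 5, the first $j$ with $F(v_j)\ge x$ exists and has $h_j(v_j)\le\delta^{-\alpha-8\xi}$. Therefore

$$\tfrac12\le(J+1)\,\delta^{-\alpha-8\xi}\Pr\nolimits_I(F\ge x).$$

So some draw reaches $x$, and then $t\ge Q$, except with probability at most $\exp(-\delta^{-\xi})$.

*Power analysis.* Apply (8) with $q=q_0$ and a union bound. With probability at least $1-2\delta^\xi$, no draw exceeds $\sqrt{w^2+(\alpha+(C_1+11)\xi)z^2}$. By the Cauchy–Schwarz inequality,

$$\sqrt{w^2+a^2z^2}+(1-a)z\le\sqrt{1+\frac{(1-a)^2}{1-a^2}}\,\sqrt{w^2+z^2}=\rho_{\rm rs}(\alpha)\,q_0.\qquad∎$$

### 5.3 Strata with Adaptive Resamples

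Write $\rho=\rho_{\rm ad}(\alpha)$. The procedure `branch` tests every candidate $q\in\{z,\,z+\xi z,\,z+2\xi z,\dots\}$ up to $2Rz$. For a candidate $q$, let $w=\sqrt{q^2-z^2}$ and

$$b(v)=e^{(\bar F(v)^2-w^2)/2},$$

where $\bar F$ is $F$ clipped to $[w,q]$.

A *run* grows a population of labelings, in generations $0,\dots,J+1$.

1. Generation 0 consists of a Poisson$(c)$ number of independent draws from $I$.
2. A labeling $v_j$ with parent $v_{j-1}$ has a Poisson$\big(b(v_j)/b(v_{j-1})\big)$ number of children, where $b(v_{-1})=1$. Each child is obtained from $v_j$ by an independent noise step.
3. The run *overflows*, and stops, as soon as the total number of labelings would exceed $B=c\,\delta^{-(C_1+1)\xi}$.

The candidate is accepted if none of $\lceil3/\xi\rceil$ independent runs overflows. The procedure returns $\rho q$ for the smallest accepted $q$, or $\infty$ if there is none.

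**Proposition 3.** *The output satisfies $t\ge Q$ with probability at least $1-\delta^2$. In a critical stratum, $t\le(\rho+O(\xi))q_0$ with probability $1-o(1)$.*

*Proof.* Consider the population without stopping. The offspring means telescope, so for any function $f$ of the ancestral line,

$$\mathbb E\sum_{\text{generation }j}f(v_0,\dots,v_j)=\mathbb E_{\mathbb P}\big[c\,b(v_{j-1})\,f(v_0,\dots,v_j)\big]. \tag{11}$$

For the first claim, it suffices to show that a run with $\rho q<Q$ overflows with probability at least $1-\delta^\xi$. By the Cauchy–Schwarz inequality, $Q>\rho q\ge w+(1-a)z$, so $\Psi(w)\le\alpha z^2/2$. Also $Q\ge z$, so $\Psi'(x)\le x$ for $x\ge0$. Together these give

$$\Psi(F(v))\le\alpha z^2/2+\ln b(v)\qquad\text{whenever }F(v)<q. \tag{12}$$

Give a member of generation $j\le J$ the weight $\omega=h_j(v_j)/(c\,b(v_{j-1}))$. Call it *eligible* if its line satisfies (10) up to index $j$ and all its proper ancestors have $F<q$. Call it *marked* if it is eligible and $F(v_j)\ge q$. By (10) and (12), eligible members have $\omega\le\delta^{2\xi}$.

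Let $W$ be the total weight of the marked members. A line contains at most one of them. By (11), $\mathbb EW$ is the $\tilde{\mathbb P}$-probability that the chain contains a marked member. Since $Q-q\ge(\rho-1)z\ge2\xi z$, Lemma 5 gives $\mathbb EW\ge1/2$.

For each member, let $\nu$ be the expected marked weight in its subtree, given its line. The computation behind (11) shows that $\nu$ is $\omega$ times a conditional $\tilde{\mathbb P}$-probability. Moreover, $\nu=0$ unless the member is eligible. Hence $\nu^2\le\delta^{2\xi}\omega$.

The variance of a compound Poisson sum is the expected sum of the squares of its terms. Applying this generation by generation,

$$\operatorname{Var}W=\mathbb E\sum_{\text{generations }0,\dots,J}\nu^2\le(J+1)\delta^{2\xi},$$

because each generation has expected total weight 1. So $W\ge1/4$, except with probability at most $16(J+1)\delta^{2\xi}$.

A marked member has $b(v_j)=1/\delta$. Since $\Psi(q)\le(2-\rho)^2z^2/2$, it also has $h_j(v_j)\le\delta^{-(2-\rho)^2-8\xi}$. Its mean number of children is therefore

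$$\frac{c\,\omega}{\delta\,h_j(v_j)}\ge\omega\,c\,\delta^{-1+(2-\rho)^2+8\xi}\ge8\omega B,$$

where the last step uses $1<\rho<2$ and the smallness of $\xi$. The marked set is determined without drawing the children of its members. Given that set, if $W\ge1/4$, the number of these children is Poisson with mean at least $2B$. It exceeds $B$ except with probability at most $2/B$. This proves the first claim.

*Power analysis.* Let $q$ be the smallest candidate that is at least $q_0$. By (8),

$$\mathbb E_Ib=1+\int_w^qx\,e^{(x^2-w^2)/2}\Pr\nolimits_I(F>x)\,dx\le z^2\delta^{-C_1\xi}.$$

By (11) and Markov's inequality, a run overflows with probability at most $(J+2)z^2\delta^\xi=o(1)$. So $q\le q_0+\xi z$ is accepted with probability $1-o(1)$. ∎

*Proof of Theorem 2.* In each stratum, $t_l\ge Q$ except with probability $2\delta^2$. By Lemma 3(b), $\Pr_U(F>Q+\xi z)\le\delta^{1+\xi}+\delta^4$. The number of strata is bounded independently of $\delta$, so the total error probability is at most $\delta$.

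Version A makes a bounded number of calls. The other two make at most $\delta^{-\alpha-O(\xi)}$.

It remains to bound $\sigma_l(t_l+\xi z)$. In a critical stratum, Lemma 4 and the propositions bound it by $(\rho+O(\sqrt\xi))\theta^*$, with the $\rho$ of the version used. In any other stratum, Proposition 1 bounds it by $\theta^*+2\sigma_lz$.

If that stratum has $l\ge1$, then $2\sigma_lz\le2\theta^*/R=\eta\theta^*$. If $l=0$, then either $\sigma_0z=K_1D$ or $\sigma_0=\xi\hat\sigma$. In the latter case a pattern of largest variance lies in a stratum with $l\ge1$, and Lemma 4 gives $\sigma_0z=O(\xi)\theta^*$. ∎

## 6 Conclusions

The design of FSR, an average of a few resamples plus a margin, is optimal among few-shot methods once it is applied separately to patterns of similar variance. The remaining factor $\sqrt2$ can be reduced only with polynomially many calls in $1/\delta$, and Theorems 1 and 2 give the exact rate.

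The constants are limits as $\delta\to0$, and we make no claim about practical performance at $\delta=0.05$. The lower bounds treat the miner as a black box, and concern thresholds that use the observed labels only through their number of ones, as in FSR-C and single-step WY. Procedures that also examine the patterns found on the observed labels are not covered.

## References

1. L. Pellegrina, F. Vandin. Efficient discovery of significant patterns with few-shot resampling. *PVLDB* 17(10), 2024.
2. L. Pellegrina, F. Vandin. Few-shot resampling for scalable statistically-sound data mining. arXiv:2606.11235, 2026.
3. P. Westfall, S. Young. *Resampling-Based Multiple Testing*. Wiley, 1993.
4. F. Llinares-López, M. Sugiyama, L. Papaxanthos, K. Borgwardt. Fast and memory-efficient significant pattern mining via permutation testing. *KDD*, 2015.
5. S. Arlot, G. Blanchard, E. Roquain. Some nonasymptotic results on resampling in high dimension, I and II. *Ann. Statist.* 38, 2010.
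6. L. Pellegrina, C. Cousins, F. Vandin, M. Riondato. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. *ACM TKDD* 16(6), 2022.
7. N. Meinshausen, M. Maathuis, P. Bühlmann. Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Ann. Statist.* 39, 2011.
8. N. Koning. More power by using fewer permutations. arXiv:2307.12832, 2023.
9. C. Domingo-Enrich, R. Dwivedi, L. Mackey. Cheap permutation testing. arXiv:2502.07672, 2025.
10. R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.
11. R. Meka. A polynomial time approximation scheme for computing the supremum of Gaussian processes. *Ann. Appl. Probab.* 25, 2015.
12. H. Kahn, T. Harris. Estimation of particle transmission by random sampling. *NBS Appl. Math. Series* 12, 1951.
13. T. Dean, P. Dupuis. Splitting for rare event simulation: a large deviation approach to design and analysis. *Stoch. Process. Appl.* 119, 2009.
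14. N. Golikov, V. Sukhov, G. Korotkevich, A. Sergushichev. Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for accurate estimation of two-sample permutation test p-values. arXiv:2607.12853, 2026.
15. V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields* 162, 2015.
16. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
17. E. B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* 109, 1987.
18. S. Bobkov, M. Ledoux. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. *J. Funct. Anal.* 156, 1998.
19. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
20. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
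21. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
22. W. Stout. *Almost Sure Convergence*. Academic Press, 1974.
23. V. Vatutin, V. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27, 1982.
24. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
25. D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

## A Appendix

### A.1 Proofs of Section 4

*Proof of Lemma 1.* Let $d_T$ be the restriction of $d$ to $T$. Since $\sum_id_i^4\le z^{-4}$, Hoeffding's inequality gives $\big|\|d_T\|^2-\varepsilon\big|\le\varepsilon^2$, except with probability $2e^{-2\varepsilon^4z^4}$. Fix such a $T$. For $s\in\mathcal C$,

$$\langle s,d\rangle=\langle u,d\rangle-\langle u_T,d_T\rangle+\langle s_T,d_T\rangle .$$

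For small $\varepsilon$, Hoeffding's inequality and a union bound give $|\langle u_T,d_T\rangle|\le\xi z/2$ and $\max_{\mathcal C}\langle s_T,d_T\rangle\le(r+\xi/2)z$, except with probability $\delta^3$. By (T2), each of the $M$ independent sums $\langle s_T,d_T\rangle$ exceeds $(r-\xi/2)z$ with probability at least $1/(\delta M)$. So one of them does, except with probability $e^{-1/\delta}$. This proves (1).

Given $u$, the sums $\langle s,d\rangle$ for $s\in\mathcal E$ are independent, with mean $\beta\langle u,d\rangle$ and variance $1-\beta^2$. By (T2), each exceeds the right side of (2) with probability at least $\delta^{w^2-\xi'}$, for some constant $\xi'>0$. So (2) fails with probability at most $\exp(-\delta^{-\xi'})$.

The last claim follows from (T2), since $(1+\xi)(1-\xi)^2\le1-\xi$. ∎

### A.2 Proofs of Section 5

Unmarked expectations are under $I$, and $\operatorname{Ent}(Y)=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$. We first note that, if $|\Delta_if|\le\zeta$ for all $i$, then

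$$\operatorname{Ent}(e^f)\le\tfrac12e^\zeta\,\mathbb E\big[e^f\,\Gamma(f,f)\big]. \tag{13}$$

For one coordinate, $\operatorname{Ent}(e^f)=\mathbb E[e^f]\int_0^1s\operatorname{Var}_s(f)\,ds$, where $\operatorname{Var}_s$ is the variance under the law tilted by $e^{sf}$. This variance is at most $e^\zeta\mu(1-\mu)(\Delta f)^2$. The general case follows from the subadditivity of entropy [20, Theorem 4.10].

*Proof of Lemma 3.* (a) Let $G=(\xi\sigma)^{-1}\ln\sum_{P\in\mathcal S_l}e^{\xi X_P}$. Then $0\le G-F\le D/(\xi\sigma)\le\xi z$ by (7).

Let $\pi_P$ be the probability weights proportional to $e^{\xi X_P(v)}$. Flipping $v_i$ changes $G$ by $(\xi\sigma)^{-1}\ln\sum_P\pi_Pe^{\pm\xi e_P(i)}$. In absolute value this is at most $1/\sigma$, and also at most $e^\xi\sum_P\pi_P|e_P(i)|/\sigma$. By Jensen's inequality, $\Gamma(G,G)\le e^{2\xi}\sum_P\pi_P\sigma_P^2/\sigma^2\le1$.

For $0<|\lambda|\le z$, (13) and (7) bound the derivative of $\lambda^{-1}\ln\mathbb Ee^{\lambda G}$ by $(1+\xi)/2$. Integrating from 0 gives the last claim.

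(b) Order $[m]$ uniformly at random and draw $k'\sim{\rm Bin}(m,\mu)$. Put the ones of $v$ in the first $k$ positions and those of $v'$ in the first $k'$. By (T1), $|k'-k|=O(z\sqrt{m\mu(1-\mu)}+z^2)$, except with probability $2\delta^5$.

Given such a $k'$, the difference $X_P(v')-X_P(v)$ is, up to sign, the sum of $|k'-k|$ values $e_P(i)$ sampled without replacement. Its variance parameter in (T1) is $|k'-k|f_P(1-f_P)=O(\sigma z)$. Apply (T1) with $t=5D$ and a union bound. Except with probability $2\delta^5$, all these differences are $O(\sqrt{\sigma zD}+D)$, which is at most $\xi\sigma z$ by (7).

(c) Let $S$ be the set where $v$ and $v'$ differ. It contains each index independently with probability at most $2\tau\mu(1-\mu)$. By (T1), (7) and a union bound, $\sum_{i\in S}e_P(i)^2\le3\tau\sigma^2$ for all $P\in\mathcal S_l$, except with probability $2\delta^5$.

Condition on such an $S$ and on the labels outside it. Both $v_S$ and $v'_S$ are then uniform, and $F$ is convex and $\sqrt{3\tau}$-Lipschitz in these coordinates. By (T3), $F(v)$ and $F(v')$ are within $\xi z/2$ of their common median, except with probability $8e^{-z^2/(48\xi)}$. ∎

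*Proof of Lemma 5.* Let $g=\min\{G,Q\}-Q+z$. Then $g\le z$, $|\Delta_ig|\le1/\sigma$ and $\Gamma(g,g)\le1$. Let $h$ be proportional to $\exp(2z(g-z)/\xi)$. The normalizing constant is at least $\Pr_I(F\ge Q)\ge\delta^{1+\xi}$. Hence

$$h\le\delta^{-1-\xi},\qquad \ln h\le zg-(1-\xi)z^2/2,\qquad \tilde{\mathbb P}\big(G(v_J)<Q-\xi z\big)\le\delta^2. \tag{14}$$

Let $\mathcal Af=\sum_i(\mathbb E_if-f)$, where $\mathbb E_i$ averages over $v_i$. Then $e^{\tau\mathcal A}$ is the noise step, and $\mathbb E[f'\mathcal Af]=-\mathbb E\,\Gamma(f,f')$. For $t\ge0$ put

$$\lambda=ze^{-t},\qquad\varphi=\ln(e^{t\mathcal A}h),\qquad\psi=\tfrac32\varphi-\tfrac12\lambda g,\qquad Y(t)=\frac2\lambda\ln\mathbb Ee^\psi+\frac\lambda2 .$$

We claim that $Y(t)\le\xi z$ for all $t$. By (14), $Y(0)\le\xi z/2$.

Let $\zeta=2z/(\xi\sigma)$, which is at most $\xi^2$ by (7). We have $|\Delta_i\ln h|\le\zeta$. Applying the same noise to two neighboring labelings shows that $|\Delta_i\varphi|\le\zeta$, and so $|\Delta_i\psi|\le2\zeta$.

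Write $\mathbb E_\psi$ for expectation under the density proportional to $e^\psi$, and $H=\mathbb E_\psi\psi-\ln\mathbb Ee^\psi$ for its relative entropy. Differentiating,

$$\lambda Y'=3\,\mathbb E_\psi\varphi-2H+3\,\mathbb E_\psi[e^{-\varphi}\mathcal Ae^\varphi]-\lambda^2/2 .$$

Put $(f,f')=\mathbb E_\psi\Gamma(f,f')$ and $\|f\|^2=(f,f)$. We use three bounds.

* Since $\mathbb Ee^\varphi=1$, the variational formula for entropy gives $\mathbb E_\psi\varphi\le H$.
* By (13), $H\le(1+O(\zeta))\|\psi\|^2/2$.
* If $|\Delta_if|=O(\zeta)$, then $\Delta_ie^f=(1+O(\zeta))e^f\Delta_if$. Therefore

$$\mathbb E_\psi[e^{-\varphi}\mathcal Ae^\varphi]=-\frac{\mathbb E\,\Gamma(e^{\psi-\varphi},e^\varphi)}{\mathbb Ee^\psi}\le-(\psi-\varphi,\varphi)+O(\zeta)\|\psi-\varphi\|\,\|\varphi\| .$$

Let $\chi=\varphi-\lambda g$, so that $\psi=\lambda g+\frac32\chi$ and $\psi-\varphi=\chi/2$. Using $\|g\|\le1$,

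$$\begin{aligned}\lambda Y'&\le\tfrac12\|\lambda g+\tfrac32\chi\|^2-\tfrac32(\chi,\lambda g+\chi)-\tfrac12\lambda^2+O(\zeta)(\lambda^2+\|\chi\|^2)\\&\le-\tfrac38\|\chi\|^2+O(\zeta)(\lambda^2+\|\chi\|^2)\le O(\zeta)\lambda^2 .\end{aligned}$$

Since $\int_0^\infty\lambda\,dt=z$, the claim follows.

Now take $t=(J-j)\tau$, so that $\varphi=\ln h_j$. The claim gives

$$\mathbb E_{\tilde{\mathbb P}}\exp\Big(\tfrac12\big(\ln h_j(v_j)-\lambda g(v_j)+\lambda^2/2\big)\Big)=e^{\lambda Y/2}\le e^{\xi z^2/2}.$$

By Markov's inequality, except with $\tilde{\mathbb P}$-probability $(J+1)\delta^\xi$, every $j$ satisfies

$$\ln h_j(v_j)\le\lambda g(v_j)-\lambda^2/2+2\xi z^2\le\tfrac12g(v_j)_+^2+2\xi z^2. \tag{15}$$

For $j=0$ we have $\lambda\le\xi z$ and $g\le z$, so the first inequality in (15) gives (10).

By Lemma 3(c) and (14), no step changes $F$ by more than $\xi z$, except with $\tilde{\mathbb P}$-probability $J\delta^{3-\xi}$. In that case, for $j\ge1$,

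$$g(v_j)\le\min\{z,\ F(v_{j-1})-Q+z+2\xi z\}.$$

So $\frac12g(v_j)_+^2\le\Psi(F(v_{j-1}))+2\xi z^2$, and (15) gives (10).

Finally, (14) gives $F(v_J)\ge Q-2\xi z$, except with probability $\delta^2$. For small $\delta$, the exceptional probabilities sum to less than $1/2$. ∎
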